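# How Many Tuples Does a Graph-Isomorph Relation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A relation is *graph-isomorph* if the conditional independences of its tuple frequencies are exactly the separations of an undirected graph. Roy and Salimi showed that the independences of such a relation survive every join on a single attribute. We ask how many tuples a relation needs in order to represent a given graph in this way.

For a connected graph with $p$ induced paths, the minimum lies between $\sqrt{2p}$ and $2p$, and neither exponent can be improved. If every combination of attribute values must occur, the integrality of counts imposes a further cost. The worst case over graphs on $n$ attributes rises from $2^{\Theta(n)}$ to $2^{\Theta(n\log n)}$. If in addition each attribute has at most $q$ values, for any fixed $q\ge3$, it is $2^{\Theta(n^{3/2})}$. For strictly positive relations with unrestricted domains, we determine the logarithm of the minimum, up to an absolute constant factor, for every triangle-free graph.

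## 1. Introduction

Causal analysis of observational data depends on conditional independences (CIs). When the data are spread over several tables, one must know which CIs remain valid after a join. Roy and Salimi [17] study this problem by treating a relation as a bag of tuples and defining probabilities as relative frequencies. A join can destroy a CI. They prove, however, that if an undirected graph represents the CIs of a base relation exactly, then all of those CIs survive a join on one attribute.

### 1.1 The Size of Graph-Isomorph Relations

Their hypothesis requires exponentially many equations and inequations among tuple counts. Every graph is represented by some probability distribution [8], even by a strictly positive distribution on Boolean variables [6, 15]. But the probabilities in a relation with $N$ tuples are multiples of $1/N$, and at most $N$ of them are nonzero. This leads to our question:

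- *Given a graph $G$, how many tuples does a relation need for its CIs to be exactly the separations of $G$?*

The analogous question for functional dependencies, the minimum size of an Armstrong relation, is classical [3, 5]. To our knowledge, the question for graph-isomorph relations has not been asked. The literature gives an upper bound of $2^{n+|E|}$ for a graph with $n$ vertices and edge set $E$: use a ferromagnetic Ising model with weight 2 on each edge and apply [6]. We know of no earlier nontrivial lower bound.

### 1.2 Our Contributions

For unrestricted relations, the answer is governed by the number $p(G)$ of induced paths. For connected $G$, the minimum size lies between $\sqrt{2p(G)}$ and $2p(G)$, and both exponents are optimal. The minimum is at least $n$, with equality exactly for block graphs. These results also apply to the smallest support of a distribution faithful to $G$.

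We then study *strictly positive* relations, in which every combination of values occurs. Positivity is the usual assumption behind the intersection axiom and the factorization of Markov networks. The following table gives the minimum size in the worst case over graphs on $n$ vertices.

| | Unrestricted domains | At most $q$ values, fixed $q\ge3$ |
|---|---|---|
| Arbitrary relations | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| Strictly positive relations | $2^{\Theta(n\log n)}$ | $2^{\Theta(n^{3/2})}$ |

The lower bounds in the second row are arithmetic. A relation on ternary attributes has at most $3^n$ distinct tuples, yet a strictly positive one that represents a balanced complete bipartite graph must repeat some tuple $2^{\Omega(n^{3/2})}$ times.

**Roadmap.** Section 2 reviews the tools we use, and Section 3 defines the problem. Section 4 treats arbitrary relations, and Section 5 treats strictly positive ones. Section 6 concludes. The proofs and additional related work are in the appendix.

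## 2. Background

### 2.1 Conditional Independence in a Relation

A relation $R$ is a finite nonempty bag of tuples over a set $V$ of $n$ attributes. Its size $|R|$ includes duplicates. For an assignment $x$ to some attributes, $N(x)$ counts the tuples extending $x$. For disjoint $X,Y,Z\subseteq V$, we write $X\perp Y\mid_R Z$ if
$$N(xyz)\,N(z)=N(xz)\,N(yz)\qquad\text{for all }x,y,z.$$
The tuples with $Z=z$ form the *context* $z$.

Let $\Omega_v$ be the set of values occurring in column $v$. The relation is *strictly positive* if $N(x)\ge1$ for every $x\in\prod_v\Omega_v$. Logarithms are to base 2.

### 2.2 Undirected Graphical Models

A graph $G=(V,E)$ is an *I-map* of $R$ if $X\perp Y\mid_R Z$ whenever $Z$ separates $X$ from $Y$ in $G$. It is a *P-map* if the converse also holds. A relation with a P-map is *graph-isomorph*.

**Observation 2.1.** *An I-map $G$ is a P-map if, whenever distinct vertices $a,b$ are connected in $G-Z$, the attributes $a,b$ are dependent in some context $Z=z$.*

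This follows from the decomposition axiom. We also use three published results.

**Theorem 2.2.**

1. *If $N(x)$ is a product of nonnegative functions, each depending only on a clique of $G$, then $G$ is an I-map* [12, Proposition 3.8].
2. *If $R$ is strictly positive and $G$ is an I-map, then $N$ has such a factorization with positive factors* (Hammersley–Clifford; [12, Theorem 3.9]).
3. *Suppose $N$ is strictly positive on $\{0,1\}^V$ and $N(x)N(y)\le N(x\wedge y)N(x\vee y)$ for all $x,y$. Then the graph joining the pairs that are dependent given all other attributes is a P-map* [6, Section 6].

### 2.3 Random Signs

**Theorem 2.3.**

1. *For independent uniform signs $s_i$ and real $c_i$, we have $\mathbb E\,|\sum_i c_is_i|\ge(\frac12\sum_i c_i^2)^{1/2}$* (Khintchine's inequality; [19]).
2. *Give independent uniform signs to the edges of a graph with $n$ vertices and degrees at most $d$. The signed adjacency matrix has expected spectral norm $O(\sqrt d+\sqrt{\log n})$* [2, Theorem 1.1 and Corollary 3.2].

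## 3. The Minimum Size Problem

**Definition 3.1.** Let $m(G)$ be the minimum size of a relation with P-map $G$. A superscript $+$ restricts the minimum to strictly positive relations. A subscript $q$ restricts it to relations with $|\Omega_v|\le q$ for every $v$.

An *induced path* is a set of at least two vertices that induces a path in $G$. We denote their number by $p(G)$. The *disagreement set* of two tuples is the set of attributes on which they differ.

**Example 3.2.** The following four tuples have the path $A-B-C-D$ as a P-map.

| $A$ | $B$ | $C$ | $D$ |
|---|---|---|---|
| $*$ | left | left | left |
| right | $*$ | left | left |
| right | right | $*$ | left |
| right | right | right | $*$ |

Each tuple marks a vertex, and the other attributes point toward it. The six pairs of tuples disagree on the six induced paths. The next section shows that this relation is as small as possible.

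## 4. Arbitrary Relations and Induced Paths

### 4.1 The Minimum Size

**Theorem 4.1.**

1. *Every connected graph with $n\ge2$ vertices satisfies*
$$\sqrt{2p(G)}<m(G)\le2p(G).$$
2. *Such a graph has $m(G)\ge n$. Equality holds if and only if every two vertices are the ends of exactly one induced path.*
3. *For every $\varepsilon>0$, there are arbitrarily large connected graphs with $m(G)\ge p(G)^{1-\varepsilon}$.*

The graphs attaining equality in (2) are the connected block graphs, which include trees and complete graphs. They have $p(G)=\binom n2$. Thus (2) and (3) show that both exponents in (1) are optimal.

The theorem rests on two lemmas. The first says that every induced path must be visible in a pair of tuples.

**Lemma 4.2.** *If $G$ is a P-map of $R$, then every induced path is the disagreement set of two tuples of $R$. In particular, $\binom{|R|}{2}\ge p(G)$.*

Its proof does not use integrality. Consequently, Theorem 4.1 also holds for the minimum support size of a finite distribution with P-map $G$. The second lemma is a partial converse.

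**Lemma 4.3.** *The graph $G$ is a P-map of $R$ if both conditions below hold.*

- *The disagreement set of any two distinct tuples is connected in $G$.*
- *Every induced path is the disagreement set of two tuples $s,t$ such that, for an end $a$ of the path, no tuple other than $t$ has value $t[a]$ in column $a$.*

Disconnected graphs reduce to connected ones, and three values per attribute always suffice.

**Proposition 4.4.** *The number $m(G)$ is the product of the numbers $m(G_i)$ over the components $G_i$ of $G$. Moreover, $m_3(G)\le3^n$.*

### 4.2 Application to Joins

Arrange $k\ge2$ pairs of vertices in a sequence, and connect each vertex to both vertices of each neighboring pair. Choosing one vertex per pair gives $2^k$ induced paths. By Lemma 4.2, this graph of degree at most four needs more than $2^{(k+1)/2}$ tuples. Together with Proposition 4.4, this proves the first row of the table in Section 1.2. For $k=60$, a billion tuples are too few, whatever the domains.

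A foreign-key join has as many tuples as its referencing relation. If that relation has $N$ tuples, any P-map of the result therefore has at most $\binom N2$ induced paths, however many covariates such joins add.

**Further Questions.** Theorem 4.1 determines $\log m(G)$ within a factor of about two, and no asymptotically better estimate can depend on $p(G)$ alone. Is there a finer graph parameter that determines it asymptotically? Which parameter governs $m_q(G)$?

## 5. Strictly Positive Relations

### 5.1 Unrestricted Domains

For an orientation of $G$, let $d_v^+$ be the out-degree of $v$. Define
$$\kappa(G)=\min_{\text{orientations}}\ \sum_{v\in V}\log(2+d_v^+).$$

**Theorem 5.1.** *Every graph satisfies $\log m^+(G)\le6\kappa(G)$. If $G$ is triangle-free and has no isolated vertices, then*
$$\kappa(G)/74\le\log m^+(G)\le6\kappa(G).$$

Isolated vertices can be represented by constant columns, so deleting them does not affect the minimum size.

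Suppose all degrees are at most $d$. Concavity gives $\log(1+d_v^+)\ge(d_v^+/d)\log(1+d)$, and hence
$$\frac{|E|}{d}\log(1+d)\le\kappa(G)\le n\log(2+d).$$
Thus every $d$-regular triangle-free graph needs $(d+1)^{\Theta(n)}$ tuples. Balanced complete bipartite graphs attain the worst case over all graphs, $2^{\Theta(n\log n)}$.

### 5.2 Bounded Domains

**Theorem 5.2.** *Suppose all degrees of $G$ are at most $d$, where $4\le d\le n$.*

1. *If $G$ is triangle-free, then $\log m_q^+(G)\ge |E|/(23q^2\sqrt d)$.*
2. *$\log m_3^+(G)=O\big(n(\sqrt d+\log n)\big)$.*
3. *$\log m_2^+(G)=O(n\sqrt d\,\log d\,\log\log d)$.*

**Corollary 5.3.** *Fix $q\ge3$. Every $d$-regular triangle-free graph with $d\ge\max(4,\log^2n)$ has $m_q^+(G)=2^{\Theta(n\sqrt d)}$. The maximum of $m_q^+(G)$ over all graphs on $n$ vertices is $2^{\Theta(n^{3/2})}$.*

For the last lower bound, take a balanced complete bipartite graph. The lower bounds in both theorems follow from one trade-off between domain sizes and multiplicities.

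**Lemma 5.4.** *Let a triangle-free graph $G$ be a P-map of a strictly positive relation $R$, and put $q_v=|\Omega_v|$. Orient the edges so that $v\to u$ implies $q_v\ge q_u$. Then*
$$\sum_{v\in V}\frac{\sqrt{d_v^+}}{q_v^2}\le23\log|R|.$$

The reason is that every edge carries a rational odds ratio different from 1. The prime factors of these ratios can cancel one another, but only about as well as random signs do.

The upper bounds need this cancellation. Suppose we instead join strictly positive binary tables, one per edge, over common domains of size at most $q$. Each table must contain a duplicate, since otherwise its edge could be removed from an I-map. The average of $\log N(x)$ over all value combinations is then at least $|E|/q^2$. For dense graphs and fixed $q$, such a join has $2^{\Omega(n^2)}$ tuples.

Cancellation creates a difficulty of its own: dependences carried by different paths may also cancel and produce an unwanted CI. In our ternary construction, the interactions have mixed signs, while the events "attribute $v$ is nonzero" remain positively correlated.

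**Further Questions.** Our worst-case bounds for Boolean attributes differ by a factor $O(\log n\log\log n)$ in the exponent. We have not closed this gap. For individual graphs with triangles, our upper bounds apply, but we do not have matching lower bounds.

## 6. More Research Directions

### 6.1 Directed Graphs and Approximate Independence

The same question can be asked for Bayesian networks. Lemma 4.2 would need to account for colliders and their descendants.

Our bounds concern exact CIs in a relation instance, as used in the propagation theorem of [17]. They are not sample-complexity bounds for learning the graph of a population. It would be useful to know how the minimum size changes when independences need only hold approximately and dependences must exceed a threshold.

### 6.2 Conclusions

Two different obstructions limit which graphs a small relation can represent. Every induced path needs its own pair of tuples. Under strict positivity, the odds ratios must also fit into integer counts, which can require superexponentially many tuples.

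## Appendix A. Proofs from Section 4

### A.1 Proof of Lemma 4.2

Let $P=v_1\cdots v_k$ be an induced path, and let $Z=V\setminus P$. Since $Z$ does not separate $v_1$ from $v_k$, these attributes are dependent in some context $Z=z$. Let $\mu$ be the distribution on $P$ in that context.

Since $P$ is induced, $Z\cup\{v_i\}$ separates the vertices before $v_i$ from those after it. Hence $\mu$ is a Markov chain. Choose indicator functions $f,g$ with $\operatorname{Cov}_\mu(f(v_1),g(v_k))\ne0$. Twice this covariance equals
$$\sum_{s,t}\mu(s)\mu(t)\,\big(f(s_1)-f(t_1)\big)\big(g(s_k)-g(t_k)\big).$$

We apply the path-switching argument of [11]. If $s,t$ agree somewhere, exchange their parts from the first position of agreement onward. This is an involution, and it preserves $\mu(s)\mu(t)$ by the Markov property. It preserves the first bracket and negates the second. The pairs that agree somewhere therefore contribute zero in total.

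Some pair of positive weight must then disagree everywhere on $P$. Both of its tuples have $Z=z$, so their disagreement set is $P$. Different paths require different pairs. ∎

### A.2 Proof of Lemma 4.3

Fix a context $Z=z$ and a tuple $r$ in it. Every other tuple in the context differs from $r$ inside a single component of $G-Z$. This component is the same for all of them, since otherwise two would have a disconnected disagreement set. Thus all attributes outside one component are constant in the context. If $Z$ separates $X$ from $Y$, then $X$ or $Y$ is constant there. So $G$ is an I-map.

Now take two vertices connected in $G-Z$. A shortest path between them in $G-Z$ is induced. Name its ends $a,b$ and choose $s,t$ as in the second condition. These tuples lie in the same context. The values $t[a]$ and $s[b]$ both occur in that context, but never together. Hence $a,b$ are dependent there, and Observation 2.1 applies. ∎

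### A.3 Proof of Theorem 4.1(1) and (2)

**(1)** The lower bound follows from Lemma 4.2. For the upper bound, create two tuples $s_P,t_P$ for each induced path $P$:
$$s_P[v]=(P,0),\qquad t_P[v]=\begin{cases}(P,1)&v\in P,\\(P,0)&v\notin P.\end{cases}$$
These two disagree exactly on $P$. Tuples belonging to different paths disagree on all of $V$, which is connected. The value $(P,1)$ occurs only in $t_P$. Lemma 4.3 applies.

**(2)** Every two vertices are the ends of an induced path, so
$$\binom{m(G)}2\ge p(G)\ge\binom n2.$$
Thus $m(G)\ge n$, and equality forces these paths to be unique.

Conversely, suppose they are unique. Create a tuple $t_a$ for each vertex $a$. Set $t_a[a]=*$, and for $v\ne a$ let $t_a[v]$ be the component of $G-v$ containing $a$. Then $t_a,t_b$ disagree on $a$, on $b$, and on the vertices separating $a$ from $b$.

These are exactly the vertices of the induced $a$–$b$ path. Indeed, if an interior vertex $v$ did not separate the ends, then $G-v$ would contain a second induced path between them. Lemma 4.3 applies, since only $t_a$ has $*$ in column $a$. ∎

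### A.4 Proof of Theorem 4.1(3)

We construct a family of nearly disjoint induced paths whose size is almost $p(G)$ on a logarithmic scale.

**A set system.** Fix an integer $L\ge2$, and put $j=L2^L$ and $k=2Lj$. Let $C$ consist of the pairs $(i,\phi)$ with $i\in[L]$ and $\phi:[k]\to[2^L]$. Call its elements *coordinates*, and put $t=|C|$, a multiple of $L$. For $\alpha\in[k]$, define
$$C_\alpha=\{(i,\phi):\phi(\alpha)\le2^{L-i}\}.$$
For fixed $i$ and uniform $\phi$, the coordinate belongs to each $C_\alpha$ independently with probability $2^{-i}$. For every nonempty $J\subseteq[k]$:

- **(a)** At most $10t/L$ coordinates belong to exactly one, two, or three of the sets $C_\alpha$ with $\alpha\in J$.
- **(b)** If $|J|\ge j$, at most $t/L$ coordinates belong to none of them.

For (a), the number of sets containing $(i,\phi)$ is binomial with mean $\mu_i=|J|2^{-i}$. By Markov's and Chebyshev's inequalities, it lies in $\{1,2,3\}$ with probability at most $\min(\mu_i,6/\mu_i)$. Summing over $i$, the terms with $\mu_i\le2$ contribute at most 4, and the others contribute at most 6. For (b), use $(1-2^{-L})^j\le e^{-L}\le1/L$.

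**The graph.** Let $q\ge t$ be prime. The vertices of *layer* $\alpha$ are the pairs $(\alpha,x)$ with $x:C_\alpha\to\mathbb F_q$. Two vertices are adjacent if their layers are consecutive, or if they assign different values to a common coordinate. The graph is connected, and each layer is a clique.

**Counting induced paths.** An induced path has at most two vertices in each layer. There are therefore at most $(k+1)^{2k}$ possible sequences of layers. Fix one, and let $J$ be its set of layers.

Consider the vertices of the path that assign a value to a coordinate $c$. If they do not all agree, they split into two nonempty groups with every edge between the groups present. Inside a path, such groups have at most three vertices in total. So $c$ is one of the coordinates counted in (a).

Each coordinate counted in (a) is assigned by at most six vertices, giving at most $q^6$ choices. Every other coordinate gives at most $q$ choices. Hence
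$$p(G)\le(k+1)^{2k}q^{t(1+50/L)}.\tag{A1}$$

**Counting tuples.** Take a Reed–Solomon code [16] in $\mathbb F_q^C$ with dimension $t-t/L$ and minimum distance $t/L+1$. Each codeword $x$ gives an induced path
$$P_x=\{(\alpha,x|_{C_\alpha}):\alpha\in[k]\}.$$
By (b), the paths of distinct codewords share fewer than $j$ vertices.

Let $R$ have P-map $G$ and $h$ distinct tuples. Form a simple graph on these tuples with one edge for each codeword $x$, joining a pair whose disagreement set is $P_x$. Such a pair exists by Lemma 4.2.

This graph has no cycle of length at most $2L$. On such a cycle, the path belonging to one edge would have $k=2Lj$ vertices, of which fewer than $(2L-1)j$ lie on the paths of the other edges. Some attribute would then change value exactly once around the cycle, which is impossible.

By the Moore bound [1], a graph on $h$ vertices with no cycle of length at most $2L$ has at most $2h^{1+1/L}$ edges. Therefore
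$$2\,m(G)^{1+1/L}\ge q^{t(1-1/L)}.\tag{A2}$$
For fixed $L$, (A1) and (A2) give
$$\liminf_{q\to\infty}\frac{\log m(G)}{\log p(G)}\ge\frac{1-1/L}{(1+1/L)(1+50/L)}.$$
The right side tends to 1 as $L$ grows. ∎

### A.5 Proof of Proposition 4.4

Suppose $G$ is the disjoint union of $G_1$ and $G_2$. A CI holds in a Cartesian product exactly when its restriction holds in each factor. Hence $m(G)\le m(G_1)m(G_2)$.

Conversely, let $G$ be a P-map of $R$. The matrix of counts, with rows indexed by assignments to $G_1$ and columns by assignments to $G_2$, has rank one. Its rows are nonnegative integer multiples of a single primitive integer vector. Thus $R$ is a Cartesian product of two bags, whose P-maps are $G_1$ and $G_2$. This proves the product formula.

For the second claim, use the Widom–Rowlinson constraint [20]. Include one copy of each $x\in\{-1,0,1\}^V$ that has no edge $uv$ with $x_ux_v=-1$. By Theorem 2.2(1), $G$ is an I-map.

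Consider the context in which $Z$ is zero. Given the set $S$ of nonzero attributes, the components of $G[S]$ have independent uniform signs. Thus $\mathbb E x_a=0$, and $\mathbb E x_ax_b$ is the probability that $a,b$ lie in one component of $G[S]$. This is positive whenever they are connected in $G-Z$. Apply Observation 2.1. ∎

## Appendix B. Proofs from Section 5

### B.1 Proof of Lemma 5.4

**Odds ratios.** Since $G$ is triangle-free, Theorem 2.2(2) gives positive functions with
$$N(x)=\prod_v\psi_v(x_v)\prod_{uv\in E}\psi_{uv}(x_u,x_v).$$
Fix $b\in\prod_v\Omega_v$. For $a\in\prod_v\Omega_v$ and $uv\in E$, put
$$r_{uv}=\frac{\psi_{uv}(a_u,a_v)\,\psi_{uv}(b_u,b_v)}{\psi_{uv}(a_u,b_v)\,\psi_{uv}(b_u,a_v)}.$$
This number is rational, because it equals the corresponding ratio of four counts with all other attributes fixed to $b$.

For each edge, some choice of $(a_u,a_v)$ gives $r_{uv}\ne1$. Otherwise $\psi_{uv}$ would be a product of two unary functions. Then $u,v$ would be independent given the other attributes, although they are adjacent in a P-map.

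Take a partition $V=L\cup U$ and signs $s\in\{-1,1\}^V$. Set $(x_v,y_v)=(a_v,b_v)$ if $s_v=1$, and $(x_v,y_v)=(b_v,a_v)$ otherwise. Cancelling the factors that lie within $L$ or within $U$ gives
$$\prod_{\substack{uv\in E\\v\in L,\ u\in U}}r_{uv}^{\,s_us_v}=\frac{N(x)\,N(y)}{N(x_L,y_U)\,N(y_L,x_U)}.\tag{B1}$$

**Passing to integers.** Assign a value $h(\pi)\in\{0,1\}$ to each prime $\pi$. Extend $h$ to the positive rationals by $h(rr')=h(r)+h(r')$. Then $h$ is integer-valued, and $0\le h(k)\le\log k$ for positive integers $k$. Applying $h$ to (B1) gives, for every $s$,
$$\sum_{\substack{uv\in E\\v\in L,\ u\in U}}h(r_{uv})\,s_us_v\le2\log|R|.$$

For $v\in L$, let $D_v$ count the out-neighbors $u\in U$ with $h(r_{uv})\ne0$. For $v\in U$, set $D_v=0$. Choose the signs on $U$ uniformly, and then choose those on $L$ to maximize the sum. Nonzero integers have square at least 1, so Theorem 2.3(1) yields
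$$\sum_v\sqrt{D_v/2}\le2\log|R|.\tag{B2}$$

**Averaging.** Inequality (B2) holds for every $a$, every partition, and every $h$. Choose them independently, with $a$ and the partition uniform and the values $h(\pi)$ independent fair bits. For an edge $v\to u$:

- the event $v\in L,\ u\in U$ has probability $1/4$;
- the event $r_{uv}\ne1$ has probability at least $1/(q_uq_v)\ge q_v^{-2}$;
- given $r_{uv}\ne1$, the event $h(r_{uv})\ne0$ has probability at least $1/2$.

For the last statement, fix all bits except that of a prime with nonzero exponent in $r_{uv}$. At most one of its two values gives zero.

Hence $\mathbb E D_v\ge d_v^+/(8q_v^2)$. When $d_v^+>0$, we have $\sqrt{D_v}\ge D_v/\sqrt{d_v^+}$. Taking expectations in (B2) proves the lemma with constant $16\sqrt2<23$. ∎

### B.2 Proof of Theorem 5.1

**Lower bound.** Use the orientation of Lemma 5.4. For each vertex,
$$\log(2+d_v^+)\le1+2\log\Big(1+\sqrt{d_v^+}\Big)\le1+4\log q_v+\frac{3\sqrt{d_v^+}}{q_v^2}.$$
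A non-isolated attribute cannot be constant. Positivity therefore gives $n\le\sum_v\log q_v\le\log|R|$. Summing over $v$ and applying Lemma 5.4 gives $\kappa(G)\le(1+4+69)\log|R|$.

**Upper bound.** Fix an orientation attaining $\kappa(G)$. A value of attribute $v$ is a pair $(s_v,T_v)$, where $s_v\in\{-1,0,1\}$ and $T_v$ is a set of at most two out-edges of $v$. Define
$$N(s,T)=\prod_{e=(v\to u)}\Big(1+\mathbf 1[e\in T_v\text{ and }s_us_v=1]\Big).$$
All counts lie between 1 and $4^n$. Thus $|R|\le12^n\prod_v(1+d_v^+)^2$, and $\log|R|\le6\kappa(G)$ because $\kappa(G)\ge n$. By Theorem 2.2(1), $G$ is an I-map.

Let $a,b$ be connected in $G-Z$, and give every attribute in $Z$ the value $(0,\emptyset)$. Expand the product as in [7]. Then $N(s,T)$ counts the edge sets $F$ in which every edge $e=(v\to u)$ satisfies $e\in T_v$ and $s_us_v=1$.

Fix $T$ and $F$. The set of admissible vectors $s$ is invariant under negating any one component of $(V,F)$. The sum of $s_a$ over this set is therefore zero. The sum of $s_as_b$ is also zero unless $a,b$ lie in one component, in which case every term is 1.

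The latter case occurs. Take $F$ to be an $a$–$b$ path in $G-Z$, let $T_v$ contain the out-edges of $v$ on that path, and put $s=1$ along it. Thus $s_a,s_b$ have positive covariance in this context. Apply Observation 2.1. ∎

### B.3 Proof of Theorem 5.2(1)

Use Lemma 5.4 and the inequality $\sum_v\sqrt{d_v^+}\ge\sum_v d_v^+/\sqrt d=|E|/\sqrt d$. ∎

### B.4 Proof of Theorem 5.2(2)

**Construction.** By Theorem 2.3(2), there are edge signs $\sigma_{uv}$ and a positive integer $\rho=O(\sqrt d+\sqrt{\log n})$ such that the signed adjacency matrix has norm at most $\rho$. For $x\in\{-1,0,1\}^V$, let $\operatorname{supp}x$ be its set of nonzero attributes, and put
$$H(x)=\sum_{uv\in E}\sigma_{uv}x_ux_v.$$
Then $|H(x)|\le\frac\rho2|\operatorname{supp}x|$. Set $M=2^{15}4^\rho n$ and
$$N(x)=2^{\rho n+H(x)}M^{\,n-|\operatorname{supp}x|}.$$
These counts are positive integers. Their sum is at most $(3\cdot4^\rho M)^n$, which is within the claimed bound. By Theorem 2.2(1), $G$ is an I-map.

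Let $a,b$ be distinct and connected in $G-Z$. Put $W=V\setminus Z$, and consider the context in which $Z$ is zero. By Observation 2.1, it suffices to show that the events $x_a\ne0$ and $x_b\ne0$ have positive covariance there.

**Step 1: weights of supports.** Put $\lambda=2/M$. The probability of support $S\subseteq W$ is proportional to
$$w(S)=\lambda^{|S|}\,\mathbb E\,2^{H(x)},$$
where $x$ has independent uniform signs on $S$ and is zero elsewhere. We have
$$w(\emptyset)=1,\qquad w(\{v\})=\lambda,\qquad w(S)\le(\lambda2^{\rho/2})^{|S|}.\tag{B3}$$
For disjoint $S_1,S_2$,
$$w(S_1\cup S_2)=\begin{cases}w(S_1)w(S_2)&\text{if no edge joins them},\\[2pt] \frac54\,w(S_1)w(S_2)&\text{if exactly one edge joins them}.\end{cases}\tag{B4}$$
For the second case, negating all signs in $S_2$ changes only the term of the joining edge. Its factor averages to $(2+\frac12)/2=\frac54$, whatever the sign of that edge.

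**Step 2: expansion into connected sets.** For a pair of sets $(S,T)$, write $\epsilon_v=\mathbf 1_S(v)-\mathbf 1_T(v)$. The covariance is a positive multiple of
$$\Gamma=\frac12\sum_{S,T\subseteq W}w(S)w(T)\,\epsilon_a\epsilon_b.$$
For $K\subseteq W$ and $u,v\in K$, possibly equal, define
$$D_{uv}(K)=\frac12\sum_{S\cup T=K}w(S)w(T)\,\epsilon_u\epsilon_v.$$

Only pairs with $a\in S\cup T$ contribute to $\Gamma$. Group them by the component $K$ of $G[S\cup T]$ containing $a$. If $b\notin K$, exchanging $S$ and $T$ inside $K$ preserves the weight and $\epsilon_b$, but negates $\epsilon_a$. Those terms cancel. By (B4),
$$\Gamma=\sum_{\substack{K\subseteq W\text{ connected}\\a,b\in K}}D_{ab}(K)\,Q(K)^2,\tag{B5}$$
where $Q(K)$ sums $w(S)$ over the sets $S\subseteq W$ having no vertex in or adjacent to $K$. By (B3),
$$1\le Q(K)\le(1+\lambda2^{\rho/2})^n\le2.$$

**Step 3: factorization at bridges.** Suppose $uv$ is a bridge of $G[K]$ whose removal leaves parts $K_1\ni a,u$ and $K_2\ni v,b$. We claim that
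$$D_{ab}(K)=\tfrac14\,D_{au}(K_1)\,D_{vb}(K_2).\tag{B6}$$
By (B4), $w(S)w(T)$ is the product of the four weights within the two parts and the factor
$$(5/4)^{\mathbf 1_S(u)\mathbf 1_S(v)+\mathbf 1_T(u)\mathbf 1_T(v)}.$$
Exchanging $S,T$ inside $K_1$ negates $\epsilon_a$. We may therefore replace this factor by half the difference between it and its value after the exchange.

That difference is zero if $u$ or $v$ belongs to both sets. Otherwise it is $1/4$ if they belong to the same set, and $-1/4$ if they do not. In every case it equals $\epsilon_u\epsilon_v/4$. The sum now factors, giving (B6).

Since $D_{vv}(\{v\})=\lambda$, an induced $a$–$b$ path $P$ with $\ell$ vertices satisfies
$$D_{ab}(P)=4^{1-\ell}\lambda^\ell>0.\tag{B7}$$

**Step 4: bounding the other sets.** For each $K$ in (B5), choose a shortest $a$–$b$ path $P$ in $G[K]$. Write $\ell=|P|$ and $k=|K\setminus P|$.

At most $2k$ edges of $P$ fail to be bridges of $G[K]$. To see this, measure distances from $a$ in $G[K]$. If the edge of $P$ from distance $i$ to distance $i+1$ is not a bridge, some $a$–$b$ path avoids it. That path uses another edge between these two distances. Hence a vertex outside $P$ has distance $i$ or $i+1$. Each such vertex accounts for at most two values of $i$.

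Delete all bridges lying on $P$, and call the resulting components *pieces*. Each piece meets $P$ in a subpath. A piece with more than one vertex contains a vertex outside $P$, since otherwise its edges would also be bridges. There are thus at most $k$ such pieces. Together they contain at most $2k+k$ vertices of $P$, and at most $4k$ vertices in all.

Apply (B6) at every deleted bridge; there are at least $\ell-1-2k$ of them. A singleton piece contributes $\lambda$. A piece with $s$ vertices is the union of $3^s$ pairs $(S,T)$, each with $|S|+|T|\ge s$. Since $\lambda2^{\rho/2}\le1$, (B3) bounds its contribution in absolute value by $(3\lambda2^{\rho/2})^s$. Therefore
$$\begin{aligned}
|D_{ab}(K)|&\le4^{-(\ell-1-2k)}\,\lambda^{\ell+k}\,(3\cdot2^{\rho/2})^{4k}\\
&=D_{ab}(P)\,(1296\cdot4^\rho\lambda)^k\\
&\le D_{ab}(P)\,(8n)^{-k}.
\end{aligned}$$

**Step 5: summation.** Every chosen path is induced. Each induced $a$–$b$ path $P$ in $G[W]$ is chosen for $K=P$, and for at most $n^k$ sets with $k$ additional vertices. Using $1\le Q(K)^2\le4$ in (B5), we obtain
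$$\Gamma\ge\sum_P D_{ab}(P)\Big(1-4\sum_{k\ge1}8^{-k}\Big)=\frac37\sum_P D_{ab}(P).$$
The sum is nonempty because $a,b$ are connected in $G[W]$. It is positive by (B7). ∎

### B.5 Proof of Theorem 5.2(3)

We choose edge weights that all exceed 1, while their prime exponents nearly cancel.

Let $k$ be the least integer with $m:=2^k-1\ge\sqrt d$. Let $Q$ be the product of the first $k$ primes, so that $\log Q=O(\log d\log\log d)$. List its divisors as
$$1=c_0<c_1<\dots<c_m=Q.$$
Independently for each edge $e$, choose $j\in[m]$ uniformly and put $w_e=c_j/c_{j-1}>1$.

For a prime $\pi$ dividing $Q$, the exponent of $\pi$ in $w_e$ lies in $\{-1,0,1\}$. Its mean is $1/m$, because the $m$ possible ratios have product $Q$.

For $S\subseteq V$, the exponent of $\pi$ in $\prod_{e\subseteq S}w_e$ therefore has mean between 0 and $n\sqrt d/2$. It is a sum of at most $nd/2$ independent terms. By Hoeffding's inequality, it deviates from its mean by at least $2n\sqrt d$ with probability at most $2e^{-4n}$. There are $2^n$ sets and $k\le n$ primes, and $2n2^ne^{-4n}<1$. Hence some choice of weights makes all these exponents at most $B=\lceil3n\sqrt d\rceil$ in absolute value.

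For $x\in\{0,1\}^V$, define
$$N(x)=Q^B\prod_{uv\in E}w_{uv}^{\,x_ux_v}.$$
Each count is a positive integer dividing $Q^{2B}$. Thus $\log|R|\le n+2B\log Q$, as required.

Since every $w_e>1$, the counts satisfy the inequality in Theorem 2.2(3). Given all other attributes, a pair has odds ratio $w_e\ne1$ if it is an edge $e$, and odds ratio 1 otherwise. Hence $G$ is a P-map. ∎

## Appendix C. Additional Related Work

**Armstrong relations.** The closest precedent for Section 4 is the work of Beeri, Dowd, Fagin, and Statman [3] and of Demetrovics, Füredi, and Katona [5]. For functional dependencies, certain closed sets must occur as agreement sets of pairs of tuples, which yields a square-root lower bound. We borrow that counting principle. A failed functional dependency supplies a pair of tuples by definition. For a failed CI, Lemma 4.2 is needed to find a pair and determine its whole disagreement set.

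**Faithful distributions.** Geiger and Pearl [8] establish the existence of distributions representing undirected graphs. Peña [15] proves generic faithfulness on prescribed discrete domains, and Sadeghi [18] characterizes faithfulness axiomatically. Fallat et al. [6] derive it from total positivity, which we use for Boolean attributes. These works do not minimize supports or common denominators. Work on CI in annotated relations [10] and on undecidability [13] concerns decomposition and implication.

**Techniques.** The passage from a bounded bilinear form to (B2) is Littlewood's mixed-norm argument [14], also familiar from the Gale–Berlekamp switching game [4]. We apply it to a random additive function of the tuple counts. The distribution in Appendix B.4 is a three-state spin glass of the kind studied in [9]. Its analysis uses the standard device of taking two copies and cancelling disconnected clusters. The bridge estimate then compares each remaining cluster with a path inside it, which proves positivity for all conditioning sets at once.
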